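\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\TV}{TV}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}

\title{A Critical Noise Level for Private Federated Learning\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy and last-iterate guarantees of private Riemannian federated learning (PriRFed) deteriorate as the number of rounds grows. We ask whether the final model itself deteriorates. For small steps on symmetric Hadamard manifolds, which include hyperbolic spaces and positive definite matrices, the answer changes at a critical noise level set by the volume entropy. Below this level, the privacy budget of the final model is independent of the number of rounds. Above it, the final model can identify a single record, even when all losses are smooth, convex and coercive. Thus increasing the noise can destroy privacy, and the critical level is finite exactly when the manifold is not flat. We also prove a last-iterate bound without assuming bounded iterates, and find the sharp rate at which noise can make the loss grow.
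\end{abstract}

\section{Introduction}

This paper studies long runs of private federated learning on problems of the form
\begin{equation}\label{prob}
\min_{x\in\M}f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\frac1n\sum_{j=1}^n f_{i,j}(x).
\end{equation}
Here $\M$ is a Riemannian manifold, each of $N$ agents holds $n$ records, and $f_{i,j}$ is the loss of one record.

Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24a} introduced the algorithm PriRFed for this problem. In each round, $s$ sampled agents take $K$ gradient steps of size $\alpha$ with Gaussian noise of scale $\sigma$, and the server averages their models in a tangent space. Two guarantees in that work worsen with the number of rounds $T$. The privacy budget of the final model is obtained by composition and tends to infinity~\cite[Theorem~4.2]{HHJM24a}. The bound for convex losses has a term linear in $T$, which suggests that there is a best time to stop~\cite[Theorem~5.3]{HHJM24a}. Are these effects real when the objective is convex and pulls the model back from infinity?

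We show that this depends on three numbers: the slope $a$ of the objective at infinity, the volume entropy $h$ of $\M$, and the \emph{temperature}
\begin{equation}\label{theta}
\theta:=\frac{\alpha\sigma^2}{2s}.
\end{equation}
For small steps, neither effect occurs when $\theta h<a$, and both can occur when $\theta h>a$. In particular, privacy is lost on the side with \emph{more} noise.

The mechanism is geometric. In negative curvature, centered noise pushes the model outward at speed $\theta h$, while the gradient pulls it inward at speed $a$. If the gradient wins, the model keeps returning to a bounded region and forgets old rounds. If the noise wins, the model escapes at a speed that depends on the data. The distance travelled then measures this speed more and more precisely.

\subsection{Related work}

\paragraph{In Euclidean space.}
Hiding the intermediate iterates can amplify privacy~\cite{FMTT18,BBGG19}. Budgets independent of $T$ are known for strongly convex losses~\cite{CYS21} and on bounded domains~\cite{AT22,AD23}, while specially built nonconvex losses can defeat amplification~\cite{Ann24}. For smooth coercive convex losses, noisy gradient descent with small steps mixes at every temperature~\cite{DM17}. The flat case of our privacy bound is what one would expect from that fact.

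\paragraph{On manifolds.}
PriRFed combines the private gradient method of Han et al.~\cite{HMJG24} with the tangent mean of Li and Ma~\cite{LM22}. Its convergence analysis requires $K=1$ or $s=1$. Averaging gradient streams removes this restriction for a different aggregation rule, assuming that the iterates stay in a compact set~\cite{HHJM24b}. Pautrel et al.~\cite{PBGMB26} allow several local steps and partial participation on compact submanifolds, and give tighter privacy accounting. Their budget covers the whole transcript and still grows with $T$.

The closest work on curvature and privacy is that of Chang et al.~\cite{CJMH26}. They perturb a given statistic by Brownian motion. In negative curvature their R\'enyi bound decreases to a positive floor as the noise grows, and they remove the floor with a quadratic confining potential. The mixing results of Cheng et al.~\cite{CZS22} also rely on a restoring force that grows with distance. Clipped gradients provide no such force. The linear escape of Brownian motion in negative curvature is classical~\cite{Hsu02}. To our knowledge, neither the resulting privacy threshold nor the growth rate of the loss has been determined before.

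\subsection{Our work and main contributions}

Our results concern the discrete algorithm, with any fixed $K$ and $s$ and heterogeneous agents, on every symmetric Hadamard manifold.
\begin{itemize}
\item If $\theta h<a$ and the step is small, the final model is $(C\log(2/\delta)/n,\delta)$-differentially private for every $T$. The constant $C$ does not depend on the step size (Theorem~\ref{th:private}).
\item The threshold is sharp. If $\theta h>a$, there are smooth convex losses of slope $a$ for which the final model identifies one record after $O(N^2n^2/\alpha)$ rounds (Theorem~\ref{th:leak}). An arbitrarily small relative increase of $\sigma$ can take the algorithm from one regime to the other (Corollary~\ref{cor}).
\item We bound the loss of the last iterate without a compactness assumption. For small steps, its worst-case growth per round is $\alpha K\theta^2h^2/4$ to leading order (Theorems~\ref{th:conv} and~\ref{th:growth}).
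\end{itemize}
The privacy results concern an observer who sees only the final model. The server sees every upload, and Theorem~\ref{th:private} does not apply to its view.

\subsection{Outline}
Section~\ref{sec:prel} collects notation and geometric facts. Section~\ref{sec:crit} locates the critical noise level. Sections~\ref{sec:priv} and~\ref{sec:conv} treat privacy and convergence, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Proofs omitted from the main text are in the appendices.

\section{Preliminaries}\label{sec:prel}

\paragraph{Riemannian geometry.}
Throughout, $\M$ is a $d$-dimensional symmetric Hadamard manifold, that is, a simply connected symmetric space of nonpositive curvature. We write $\Log_x=\Exp_x^{-1}$, $\Gamma_x^y$ for parallel transport along the geodesic, and $\Delta$ for the trace of the Hessian. Let $o$ be the initial model, and put
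\[
r(x)=\dist(o,x),\qquad \rho(x)=\sqrt{1+r(x)^2},\qquad q_z(x)=\tfrac12\dist^2(x,z).
\]
For a tangent vector $X$, let $J_X=-R(\cdot,X)X\succeq0$, where $R$ is the curvature tensor. Define
\[
h:=\max_{\|X\|=1}\operatorname{tr}J_X^{1/2}.
\]
This is the volume entropy, the exponential growth rate of the volume of balls. It vanishes exactly when $\M$ is flat.

\begin{lemma}\label{lem:dist}
There is $C=C(\M)$ such that, at distance $D$ from $z$,
\[
\Delta q_z\le d+hD,\qquad \|\nabla^kq_z\|\le C(1+D)\quad(k=1,2,3).
\]
The function $\rho$ is convex and $1$-Lipschitz, has bounded second and third derivatives, and satisfies $\Delta\rho\le h+d/\rho$.
\end{lemma}

When $h>0$ we use the horospherical coordinates given by the Iwasawa decomposition. The following facts are standard~\cite{Hel78,Ebe96}. Points of $\M$ have coordinates $(\nu,Y)\in U\times\mathfrak a$, with $o=(1,0)$, where $U$ is a nilpotent Lie group and $\mathfrak a$ is a Euclidean space. The metric is
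\begin{equation}\label{metric}
\|dY\|^2+\sum_\beta e^{2\beta(Y)}\|\omega_\beta\|^2 .
\end{equation}
Here the positive roots $\beta$ are linear forms on $\mathfrak a$, and $\omega_\beta$ is the component of $\nu^{-1}d\nu$ in a root space of dimension $m_\beta$. There is a unit vector $u_0$ with $\sum_\beta m_\beta\beta=h\langle u_0,\cdot\rangle$ and $\beta(u_0)>0$ for all $\beta$. A transitive group of isometries changes $Y$ only by additive constants, so the derivatives of $Y$ are bounded. Finally,
\[
b:=\langle u_0,Y\rangle
\]
is a Busemann function. It is convex and $1$-Lipschitz, and $b\le r$. From~\eqref{metric}, for $u\in\mathfrak a$,
\begin{equation}\label{Y}
\Delta\langle u,Y\rangle=h\langle u,u_0\rangle,\qquad
\big\langle\grad b,\grad\langle u,Y\rangle\big\rangle=\langle u,u_0\rangle .
\end{equation}

\paragraph{Function classes.}
Convexity is always meant along geodesics.

\begin{assumption}\label{ass:1}
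Every $f_{i,j}$ is convex and differentiable, with $\|\grad f_{i,j}\|\le\tau$ and
$\|\grad f_{i,j}(x)-\Gamma_y^x\grad f_{i,j}(y)\|\le L\dist(x,y)$ for all $x,y$.
\end{assumption}

\begin{assumption}[Slope $a>0$ at infinity]\label{ass:2}
For all $x\in\M$, $f(x)\ge f(o)+a\,r(x)-B$.
\end{assumption}

Under Assumption~\ref{ass:1}, clipping at $\tau$ is inactive. Section~\ref{sec:ex} shows how clipped squared distances fit this assumption. In our examples, $L$ is taken to be at least a constant $L_0(\M,\tau)$.

\paragraph{Differential privacy.}
Two datasets are adjacent if they differ in one record. An output is $(\epsilon,\delta)$-DP on a family of datasets if its laws $\pi,\pi'$ under any adjacent members satisfy $\pi(E)\le e^\epsilon\pi'(E)+\delta$ for all measurable $E$. We use Gaussian composition~\cite{DRS22}: answering $k$ adaptive queries of sensitivity $2\tau/n$ with Gaussian noise of scale $\sigma$ is $(\epsilon,\delta)$-DP for
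\begin{equation}\label{gdp}
\epsilon=\frac{\mu^2}2+\mu\sqrt{2\log(1/\delta)},\qquad \mu=\frac{2\tau\sqrt k}{n\sigma}.
\end{equation}
Total variation distance, denoted by $\TV$, takes values in $[0,1]$.

\section{The critical noise level}\label{sec:crit}

We consider PriRFed with DP-RSGD as the local procedure, full local batches, and the last iterate as output. Start from $x^{(0)}=o$. Given $x=x^{(t)}$, the server draws a uniformly random set $\mathcal S$ of $s$ agents. Each $i\in\mathcal S$ sets $x_{i,0}=x$ and computes
\begin{equation}\label{local}
x_{i,k+1}=\Exp_{x_{i,k}}\big(-\alpha\grad f_i(x_{i,k})+\alpha\sigma\,\Gamma_x^{x_{i,k}}\xi_{i,k}\big),\qquad 0\le k<K.
\end{equation}
The $\xi_{i,k}$ are independent standard Gaussians in $\mathrm T_x\M$. Since $\Gamma$ is an isometry, this is the usual tangent space Gaussian noise. The next model $x^+=x^{(t+1)}$ is the tangent mean
\begin{equation}\label{agg}
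x^+=\Exp_x(v),\qquad v=\frac1s\sum_{i\in\mathcal S}\Log_x x_{i,K}.
\end{equation}
We denote the transition kernel of this Markov chain by $P$, and put $\eta=\alpha K$.

We fix $\theta>0$, take $\alpha\le1$, and let~\eqref{theta} determine $\sigma$. Positive constants $c,C,\alpha_0$, and those implied by $O(\cdot)$, may depend on $\M,K,s,\theta,\tau,L$ and on fixed parameters of the statement, such as $a$ and $B$. They never depend on $\alpha,n,N,T,\delta$ or the data.

\begin{lemma}[One round]\label{lem:round}
Let Assumption~\ref{ass:1} hold, and put $Z=1+\sum_{i,k}\|\xi_{i,k}\|$.
\begin{enumerate}
\item[(a)] For all values of the $\xi_{i,k}$, the point $x^+$ and all local iterates lie within $C\sqrt\alpha Z$ of $x$, and
\[
\Big\|v+\frac\eta s\sum_{i\in\mathcal S}\grad f_i(x)-\frac{\alpha\sigma}s\sum_{i,k}\xi_{i,k}\Big\|\le C\alpha^{3/2}Z^3 .
\]
\item[(b)] If $\varphi$ is smooth and its first three derivatives at every $y$ have norm at most $\Lambda e^{\dist(x,y)}$, then
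\[
\E\varphi(x^+)-\varphi(x)=\eta\big(\theta\Delta\varphi-\langle\grad f,\grad\varphi\rangle\big)(x)+O(\alpha^{3/2}\Lambda).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Confinement and escape]\label{th:phase}
Let Assumption~\ref{ass:1} hold.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:2} holds and $\theta h<a$, there is a constant $\gamma>0$ such that, for $\alpha\le\alpha_0$, the function $V=e^{\gamma\rho}$ satisfies
\begin{equation}\label{drift}
PV\le(1-c\eta)V+C\eta,\qquad \sup_T\E V(x^{(T)})\le C.
\end{equation}
\item[(ii)] If $\theta h>\tau$, then $\E r(x^{(T)})\ge(\theta h-\tau-C\sqrt\alpha)\eta T$, and almost surely
\[
\liminf_{T\to\infty}\frac{r(x^{(T)})}{\eta T}\ge\theta h-\tau-C\sqrt\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\grad\rho=-\Log_x o/\rho$ and $r\ge\rho-1$, convexity gives
\[
\langle\grad f,\grad\rho\rangle\ge\frac{f(x)-f(o)}\rho\ge a-\frac{a+B}\rho .
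\]
Choose $\gamma\in(0,1]$ with $\theta\gamma\le(a-\theta h)/2$. Lemma~\ref{lem:round}(b) applies to $V$ with $\Lambda=CV(x)$. Together with Lemma~\ref{lem:dist} it yields
\[
PV-V\le\eta\gamma V\big(\theta h+\theta\gamma-a+C/\rho+C\sqrt\alpha\big).
\]
For small $\alpha$, the bracket is below a negative constant outside a fixed ball. This proves the first inequality, and iterating it proves the second.

(ii) By~\eqref{Y} and Lemma~\ref{lem:round}, the increments of $b(x^{(t)})$ have conditional mean at least $\eta(\theta h-\tau-C\sqrt\alpha)$ and conditional second moment at most $C\alpha$. Use $r\ge b$ and the strong law for martingales.
\end{proof}

\section{Privacy guarantee analysis}\label{sec:priv}

\subsection{Below the critical level}

We show that only the last $O(\log(2/\delta)/\alpha)$ rounds need to be charged to the privacy budget. The main step is an overlap estimate that does not degenerate as $\alpha\to0$.

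\begin{lemma}\label{lem:overlap}
Let Assumption~\ref{ass:1} hold and fix $R_0\ge1$. If $\alpha\le\alpha_0$, $k\ge\lceil1/\eta\rceil+1$ and $\dist(x,y)\le R_0$, then $\TV(P^k(x,\cdot),P^k(y,\cdot))\le1-c$.
\end{lemma}

\begin{theorem}[Privacy for every number of rounds]\label{th:private}
Let $\theta h<a$ and $\alpha\le\alpha_0$. For every $T$ and $\delta\in(0,1)$, the model $x^{(T)}$ is $(\epsilon,\delta)$-DP on the datasets satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}, with
\[
\epsilon=\frac{C\log(2/\delta)}n .
\]
\end{theorem}

\begin{proof}
We first apply the argument of Hairer and Mattingly~\cite{HM11}. By~\eqref{drift}, there is $k$ with $\lceil1/\eta\rceil+1\le k\le C/\eta$ such that $Q=P^k$ satisfies $QV\le V/2+C_1$. Put $S=V(x)+V(y)$. If $S\le8C_1$, then $x$ and $y$ lie in a fixed ball, so $\TV(Q(x,\cdot),Q(y,\cdot))\le1-c_0$ by Lemma~\ref{lem:overlap}. Define
\[
H(x,y)=\mathbf 1_{x\ne y}\,(2+\chi S),\qquad \chi=c_0/(2C_1).
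\]
Let $x\ne y$ and couple $Q(x,\cdot)$ and $Q(y,\cdot)$ maximally. If $S\le8C_1$, the expectation of $H$ after this step is at most $2-c_0+\chi S/2$. If $S>8C_1$, it is at most $2+3\chi S/4$, and $\chi S>4c_0$. In both cases it is at most $(1-c)H(x,y)$. Hence, for any laws $\pi,\pi'$,
\begin{equation}\label{mix}
\TV(\pi Q^j,\pi'Q^j)\le C(1-c)^j\int V\,d(\pi+\pi').
\end{equation}

Let $P'$ be the kernel of an adjacent dataset, and take $j=\lceil C\log(2/\delta)\rceil$ with $C$ large. During $jk$ rounds, the changed record affects at most $Kjk$ Gaussian queries, each of sensitivity $2\tau/n$. Since $\sigma^2=2s\theta/\alpha$, we have $\mu^2\le Cj/n^2$ in~\eqref{gdp}. So up to $jk$ rounds from a common starting law are $(\epsilon,\delta/2)$-DP with the stated $\epsilon$. This settles $T\le jk$.

For $T>jk$, let $\pi,\pi'$ be the laws of $x^{(T-jk)}$ under the two datasets. By~\eqref{drift} and the choice of $j$, the right side of~\eqref{mix} is at most $\delta/2$. Therefore
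\[
\pi P^{jk}(E)\le\pi'P^{jk}(E)+\delta/2\le e^\epsilon\pi'(P')^{jk}(E)+\delta.\qedhere
\]
\end{proof}

\subsection{Above the critical level}

One record changes the speed of escape by about $1/(Nn)$, which may be far smaller than the error in Lemma~\ref{lem:round}. We therefore need a chain with an exact speed.

Call the algorithm a \emph{Busemann chain} if $f_{i,j}=g_{i,j}b$ with $g_{i,j}\in[0,\tau]$. Its kernel commutes with the transitive group that changes $Y$ by constants. Thus the increments of $Y(x^{(t)})$ are independent and identically distributed. By~\eqref{Y} and Lemma~\ref{lem:round}, their second moment is at most $C\alpha$ and their mean is
\begin{equation}\label{speed}
\eta(\theta h-\bar g)u_0+O(\alpha^{3/2}),
\end{equation}
where $\bar g$ is the average of the $g_{i,j}$. These losses are not coercive. The next lemma lets us make them coercive by changing them only where the chain is unlikely ever to go.

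\begin{lemma}\label{lem:cone}
Fix $g_*<\theta h$, $\zeta>1$ and $p>0$. There are $A_0,\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and every Busemann chain with $\bar g\le g_*$, the following holds with probability at least $1-p$. Every global and local iterate $y$, in every round, satisfies $\rho(y)\le\zeta b(y)+A_0$.
\end{lemma}

\begin{theorem}[Disclosure of one record]\label{th:leak}
Let $0<a<\min(\tau,\theta h)$ and $p\in(0,1)$. There are $B,C,\alpha_0$ and two losses with the following properties. Every dataset built from these losses satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}. For all $\alpha\le\alpha_0$, $n\ge1$ and $N\ge s$, there are two adjacent such datasets that can be distinguished from $x^{(T)}$ alone, with both error probabilities at most $p$, whenever
\[
T\ge C\,N^2n^2/\alpha .
\]
\end{theorem}

\begin{proof}
Fix $a<g_1<g_2<\min(\tau,\theta h)$. Take $A_0$ from Lemma~\ref{lem:cone} with $g_*=g_2$, $\zeta=g_1/a$ and failure probability $p/2$. Put $B=2\tau A_0+\tau+1$. Let $\phi$ be the convolution of $\max(t,0)$ with a smooth even probability density supported in $[-1,1]$. The two losses are
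\[
F_g=a\rho-B+\phi(gb-a\rho+B),\qquad g\in\{g_1,g_2\}.
\]
The map $(u,w)\mapsto w+\phi(u-w)$ is convex and nondecreasing in both arguments, so $F_g$ is convex. Its gradient is a convex combination of $g\grad b$ and $a\grad\rho$. Its Hessian is bounded in terms of $\M$ and $\tau$. Also $F_g\ge ar-B$ and $F_g(o)=0$. Both assumptions follow.

Suppose that $\rho(y)\le\zeta b(y)+A_0$. Then $g_1b(y)\ge a\rho(y)-aA_0$ and $b(y)\ge-A_0$. So $gb(y)-a\rho(y)+B\ge1$ for both values of $g$, and $\grad F_g(y)=g\grad b(y)$. Run the algorithm and the corresponding Busemann chain with the same randomness. By Lemma~\ref{lem:cone}, they agree forever with probability at least $1-p/2$.

Let $\D_0,\dots,\D_{Nn}$ be obtained by changing the records from $F_{g_1}$ to $F_{g_2}$, one at a time. Let $\ell_j$ be the exact mean increment of $b$ in the Busemann chain corresponding to $\D_j$. By~\eqref{speed}, $\ell_0-\ell_{Nn}\ge\eta(g_2-g_1)/2$ for small $\alpha$. Hence some $j$ satisfies
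\[
\ell_j-\ell_{j+1}\ge\frac{\eta(g_2-g_1)}{2Nn}.
\]
Distinguish $\D_j$ from $\D_{j+1}$ by comparing $b(x^{(T)})$ with $T(\ell_j+\ell_{j+1})/2$. In either Busemann chain, $b(x^{(T)})$ has variance at most $C\alpha T$. By Chebyshev's inequality, each error probability of the test is at most $p/2+CN^2n^2/(\alpha T)$.
\end{proof}

Such a test rules out $(\epsilon,\delta)$-DP whenever $1-p>e^\epsilon p+\delta$. For fixed $N$, it needs $O(n^2/\alpha)$ rounds, which is also the order at which the composition bound~\eqref{gdp} stops being small. Applying Theorem~\ref{th:private} to the same two losses gives the following consequence.

\begin{corollary}[More noise, less privacy]\label{cor}
Let $\M$ be non-flat, $0<a<\tau$ and $0<\theta_1<a/h<\theta_2$. There are two smooth, convex, coercive losses and constants $C,\alpha_0$ such that the following holds for $\alpha\le\alpha_0$ on the datasets built from them.
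\begin{itemize}
\item With $\sigma^2=2s\theta_1/\alpha$, the final model is $(C\log(2/\delta)/n,\delta)$-DP for every $T$ and $\delta\in(0,1)$.
\item With $\sigma^2=2s\theta_2/\alpha$, it distinguishes some adjacent pair with error at most $1\%$ for every $T\ge CN^2n^2/\alpha$.
\end{itemize}
\end{corollary}

In flat space $h=0$, and Theorem~\ref{th:private} applies at every temperature.

\section{Convergence analysis}\label{sec:conv}

The convex bound in~\cite[Theorem~5.3]{HHJM24a} assumes that $K=1$, that $s=N$, and that the iterates remain in a compact set. By Theorem~\ref{th:phase}(ii), the iterates may instead escape at linear speed. The next bound needs none of these assumptions, and does not use Assumption~\ref{ass:2}.

\begin{theorem}[Convex, any $K$ and $s$]\label{th:conv}
Under Assumption~\ref{ass:1}, for all $x^*\in\M$, $T\ge1$ and $\kappa\in(0,1]$,
\[
\E f(x^{(T)})-f(x^*)\le\frac{\dist^2(x^{(0)},x^*)}{2\kappa\eta T}
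+(\theta d+C\sqrt\alpha)\frac{1+\log T}\kappa
+\Big(\frac{\theta^2h^2}{4-2\kappa}+C\sqrt\alpha\Big)\eta T ,
\]
where $C$ is independent of $\kappa$ and $x^*$.
\end{theorem}

The term that is linear in $T$ is real, and its constant cannot be improved.

\begin{theorem}[Sharpness]\label{th:growth}
Let $0<\theta h\le2\tau$, and let every record have the loss $\theta h\rho/2$. Then
\[
\E f(x^{(T)})-\min f\ge\Big(\frac{\theta^2h^2}4-C\sqrt\alpha\Big)\eta T-\frac{\theta h}2 .
\]
Consequently, with the supremum taken over problems that satisfy Assumption~\ref{ass:1} and have a minimizer,
\[
\lim_{\alpha\to0}\ \sup\ \limsup_{T\to\infty}\frac{\E f(x^{(T)})-\min f}{\eta T}=\frac{\theta^2h^2}4 .
\]
\end{theorem}

In the original parameters, the leading growth per round is $\alpha^3K\sigma^4h^2/(16s^2)$. The corresponding term in~\cite[Theorem~5.3]{HHJM24a} is $d\sigma^2/(16LN)$. The leading rate is therefore quartic in the noise, decreases with the square of the number of participating agents, and vanishes in flat space.

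For small steps and $\theta h<a$, Theorem~\ref{th:phase}(i) keeps the expected loss bounded for all $T$. For $\theta h>a$, part (ii), applied with $\tau=a$, shows that the loss $a\rho$ grows linearly. So accuracy and privacy have the same threshold.

\section{Examples}\label{sec:ex}

We apply the results to the two noncompact manifolds in the experiments of~\cite{HHJM24a}. Clipping the gradient of $\dist^2(x,y)$ at $\tau$ gives the gradient of the Huber loss $\psi(\dist(x,y))$, where $\psi(0)=0$ and $\psi'(t)=\min(2t,\tau)$. By Lemma~\ref{lem:dist}, this loss satisfies Assumption~\ref{ass:1} with $L$ depending only on $\M$ and $\tau$. We also have $\tau t-\tau^2/4\le\psi(t)\le\tau t$. If the data lie within distance $R_0$ of $o$, Assumption~\ref{ass:2} thus holds with $a=\tau$ and $B=2\tau R_0+\tau^2/4$.

\subsection{Fr\'echet means of positive definite matrices}

Consider $m\times m$ positive definite matrices with the affine-invariant metric. At the identity, a tangent vector $X$ with eigenvalues $X_i$ has $\operatorname{tr}J_X^{1/2}=\frac12\sum_{i<j}|X_i-X_j|$. The Cauchy--Schwarz inequality gives $h=\sqrt{m(m^2-1)/12}$. For the clipped Fr\'echet mean, the threshold is therefore a critical number of agents per round,
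\[
s_c=\frac{\alpha\sigma^2}{2\tau}\sqrt{\frac{m(m^2-1)}{12}} .
\]
For small steps and $s>s_c$, the distance of the iterates from $o$ has exponential tails and the final model is private, both uniformly in $T$. For small steps and $s<s_c$, the iterates tend to infinity almost surely on every dataset.

\subsection{Weighted means in hyperbolic space}

In hyperbolic space $\mathcal H^d$, $d\ge2$, we have $h=d-1$. Hyperbolic structured prediction uses losses $w\dist^2(x,y)$ with weights $w$. Disclosure already occurs for these losses with weights in $\{0,1\}$.

\begin{theorem}\label{th:hyp}
Let $\theta(d-1)>\tau$, $\alpha\le\alpha_0$ and $Nn\ge2$, and clip gradients at $\tau$. For any points $y_{i,j}\in\mathcal H^d$, there are two assignments of weights in $\{0,1\}$ for which the total variation distance between the laws of $x^{(T)}$ tends to $1$. They differ in one record, and each gives weight one to at least half of the records.
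\end{theorem}

\begin{proof}
Fix the weights. By Theorem~\ref{th:phase}(ii), $r(x^{(t)})\to\infty$ almost surely. Given $x$, apply an isometry that sends $x$ to $o$ and sends $o$ onto the ray defining $b$. As $r(x)\to\infty$, the function $r-r(x)$ then converges to $b$, and the clipped gradients converge to $\tau w_{i,j}\grad b$, locally uniformly. By Lemma~\ref{lem:round}(a) and dominated convergence, $\E r(x^+)-r(x)$ tends to the mean increment $\ell$ of $b$ in the Busemann chain with $g_{i,j}=\tau w_{i,j}$. The strong law for martingales gives $r(x^{(T)})/T\to\ell$ almost surely.

Start with all weights equal to one and set $\lfloor Nn/2\rfloor$ of them to zero, one at a time. By~\eqref{speed}, $\ell$ changes in total by at least $\eta\tau/3-C\alpha^{3/2}>0$. So two consecutive assignments have different limits.
\end{proof}

Both datasets have slope at least $\tau/2$. If the noise is lowered so that $\theta(d-1)<\tau/2$, Theorem~\ref{th:private} protects the same pair for all $T$, provided the step is small.

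\section{Conclusion}\label{sec:concl}

On symmetric Hadamard manifolds, the long-run behavior of PriRFed with small steps changes at $\alpha\sigma^2h=2sa$. Below this level, the privacy budget and the expected loss of the final model remain bounded. Above it, both can be unbounded. We have not treated the critical case, and the constants $C$ and $\alpha_0$ are not explicit. Their dependence on the dimension and on the distance to the threshold remains open, as does the threshold on manifolds without symmetry.

\appendix

\section{Proofs for Sections~\ref{sec:prel} and~\ref{sec:crit}}

\subsection{Proof of Lemma~\ref{lem:dist}}

\begin{proof}
The curvature tensor is parallel, so the Jacobi equation has constant coefficients. With $X=\grad q_z$, which has norm $D$, it gives
\[
\nabla^2q_z=\Psi(X):=J_X^{1/2}\coth J_X^{1/2}.
\]
The bounds on $\Delta q_z$ and $\nabla^2q_z$ follow from $t\coth t\le1+t$.

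On the Euclidean factor of $\M$, $\Psi$ is the identity. On the remaining factor, $J_X$ is a restriction of $(\operatorname{ad}X)^2$, where $\operatorname{ad}X$ is a symmetric operator depending linearly on $X$. The even function $t\coth t$ is Lipschitz, and a Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm. Hence $\Psi$ is globally Lipschitz. It commutes with parallel transport, so $\|\nabla^3q_z\|\le C\|\nabla X\|\le C(1+D)$.

The function $\rho$ is an increasing, convex, $1$-Lipschitz function of the convex function $r$. The other claims follow from $\nabla^2\rho=(\nabla^2q_o-d\rho\otimes d\rho)/\rho$ and one more differentiation.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
For $w,u\in\mathrm T_x\M$ and $y=\Exp_xw$, we claim that
\begin{equation}\label{cubic}
\big\|\Log_x\Exp_y(\Gamma_x^yu)-w-u\big\|\le C(\|w\|+\|u\|)^3 .
\end{equation}
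The vector on the left is smooth in $(w,u)$. It vanishes if $w=0$ or $u=0$, so it has no linear term. It is odd because the geodesic symmetry at $x$ is an isometry, so it has no quadratic term. Its norm is always at most $2(\|w\|+\|u\|)$. This proves the claim, with $C$ independent of $x$ by homogeneity.

Since $\alpha\sigma=\sqrt{2s\theta\alpha}$, each local path has length at most $C\sqrt\alpha Z$, and this also bounds $\|v\|$. Applying~\eqref{cubic} to a step of~\eqref{local} and using $L$-smoothness gives
\[
\Log_xx_{i,k+1}-\Log_xx_{i,k}=-\alpha\grad f_i(x)+\alpha\sigma\xi_{i,k}+O(\alpha^{3/2}Z^3).
\]
Summing over $k$ and averaging over $i$ proves (a).

The Gaussian term in (a) has covariance $2\theta\eta I$, and all exponential moments of $Z$ are finite. Therefore
\[
\E v=-\eta\grad f(x)+O(\alpha^{3/2}),\quad
\E[v\otimes v]=2\theta\eta I+O(\alpha^{3/2}),\quad
\E\big[\|v\|^3e^{\|v\|}\big]=O(\alpha^{3/2}).
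\]
Taylor's formula for $t\mapsto\varphi(\Exp_xtv)$ proves (b).
\end{proof}

\section{Proofs for Section~\ref{sec:priv}}

\subsection{Proof of Lemma~\ref{lem:overlap}}

The proof uses coupling by change of measure, in the spirit of~\cite{ATW06,HMS11}.

\begin{proof}
\emph{Step 1: nearby points.} Condition on $\mathcal S$ and on the $\xi_{i,k}$ with $k<K-1$. With probability at least $c$, all these vectors have norm at most one, and then $\dist(x,x_{i,K-1})\le C\sqrt\alpha$. The vectors $\Log_xx_{i,K}$ are conditionally independent. Each is the image of a Gaussian with mean $O(\alpha)$ and covariance $2s\theta\alpha I$ under the diffeomorphism $\Log_x\circ\Exp_{x_{i,K-1}}$, whose Jacobian is bounded above and below on the unit ball. So each has density at least $c\alpha^{-d/2}$ on the ball of radius $3\sqrt\alpha$.

Their average has density at least $c\alpha^{-d/2}$ at every $v$ with $\|v\|\le2\sqrt\alpha$. To see this, restrict the first $s-1$ vectors in the convolution to lie within $\sqrt\alpha/s$ of $v$. Hence $P(x,\cdot)\ge c\alpha^{-d/2}\,\mathrm{vol}$ on the ball of radius $2\sqrt\alpha$ around $x$. It follows that
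\begin{equation}\label{near}
\dist(x,y)\le\sqrt\alpha\quad\Longrightarrow\quad\TV(P(x,\cdot),P(y,\cdot))\le1-c_1 .
\end{equation}

\emph{Step 2: steering.} Let $W$ be a constant to be chosen, and take $\alpha$ so small that $\eta\le1$, $\eta W\le\sqrt\alpha$ and $W\le\sigma$. Suppose that $D=\dist(x,y)>\sqrt\alpha$, and let $w\in\mathrm T_y\M$ point toward $x$ with length $\eta W$. Run one round from $x$. Run one round from $y$ with the same agents and with the noise vectors
\[
\Gamma_x^y\xi_{i,k}+w/(\alpha\sigma K).
\]
The shift has norm at most one. By data processing, the relative entropy of the law of $y^+$ with respect to $P(y,\cdot)$ is at most $sKW^2/(2\sigma^2)=\eta W^2/(4\theta)$.

Write $x^+=\Exp_xv$ and $y^+=\Exp_yv'$. Lemma~\ref{lem:round}(a) and smoothness give
\[
v'=\Gamma_x^yv+w+O(\alpha D+\alpha^{3/2}Z^3).
\]
Put $\bar y=\Exp_yw$ and $z=\Exp_{\bar y}(\Gamma_x^{\bar y}v)$. By~\eqref{cubic}, $\|\Log_yz-v'\|\le C(\alpha D+\alpha^{3/2}Z^3)$. Now transport $v$ along the geodesic from $x$ to $\bar y$ and apply the exponential map. This gives a curve from $x^+$ to $z$, whose velocities are values of Jacobi fields with zero initial derivative. Hence
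\[
\dist(x^+,z)\le\cosh(C\|v\|)(D-\eta W).
\]
If $\sqrt\alpha Z\le1$, then $\Log_yz$ and $v'$ lie in a fixed ball, on which $\Exp_y$ is Lipschitz. We obtain
\[
\dist(x^+,y^+)\le D-\eta W+C\alpha Z^2D+C\alpha^{3/2}Z^3 .
\]
If $\sqrt\alpha Z>1$, the same inequality follows from $\dist(x^+,y^+)\le D+C\sqrt\alpha Z$. Thus
\[
\E\dist(x^+,y^+)\le D-\eta W+C_2\eta(D+1),
\]
with $C_2$ independent of $W$. Choose $W=4R_0+C_2(4R_0+1)$.

\emph{Step 3: the coupling.} Steer in this way until the distance $D_t$ leaves $(\sqrt\alpha,4R_0)$, for at most $k_0=\lceil1/\eta\rceil$ rounds. Up to that time, $D_t+4R_0\eta t$ is a nonnegative supermartingale with initial value at most $R_0$. By Markov's inequality, we stop with $D_t\le\sqrt\alpha$ with probability at least $3/4$. In that case use a maximal coupling of the true kernels for the next round. In all other rounds after stopping, use the coupling of Step~2 with $w=0$.

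By~\eqref{near}, the two processes agree at time $k_0+1$ with probability at least $c_2=3c_1/4$. Write $\pi_x=P^{k_0+1}(x,\cdot)$, and similarly $\pi_y$. The first process has law $\pi_x$ at that time. By the chain rule, the law $\tilde\pi$ of the second has relative entropy at most $W^2/(2\theta)$ with respect to $\pi_y$.

Suppose that $\TV(\pi_x,\pi_y)>1-\iota$ with $0<\iota\le c_2/2$. Then some set $E$ has $\pi_x(E)\ge1-\iota$ and $\pi_y(E)\le\iota$. The coupling gives $\tilde\pi(E)\ge c_2/2$, so data processing yields
\[
\frac{W^2}{2\theta}\ge\frac{c_2}2\log\frac1\iota-\log2 .
\]
This fails for a sufficiently small constant $\iota$. Further rounds cannot increase total variation distance.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cone}}

Random walks on symmetric spaces are known to track geodesic rays~\cite{Kai89}. We give a direct argument that is uniform in $\alpha$ and in the data.

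\begin{proof}
Put $m=\theta h-\bar g\ge m_0:=\theta h-g_*$. Let $\iota>0$ be small and $A$ large. Take $\alpha$ so small that $\eta\le1$ and the error in~\eqref{speed} is at most $\iota\eta/2$. By the H\'ajek--R\'enyi maximal inequality, the event
\begin{equation}\label{E1}
\|Y(x^{(t)})-m\eta t\,u_0\|\le A+\iota\eta t\quad\text{for all }t
\end{equation}
fails with probability at most $\sum_{t\ge1}C\alpha(A+\iota\eta t/2)^{-2}\le C/(\iota A)$.

Divide the rounds into blocks of length $k=\lceil1/\eta\rceil$. Put $z_j=x^{(jk)}$ and $t_j=\eta kj\in[j,2j]$. Let $O_j$ be the largest distance from $z_j$ to a global or local iterate of block $j$, including $z_{j+1}$. By Lemmas~\ref{lem:dist} and~\ref{lem:round}, the increments of $(1+\dist^2(x^{(t)},z_j))^{1/2}$ within this block have conditional mean and second moment $O(\alpha)$. Doob's inequality therefore bounds the second moment of its maximum by $C$. The squared local excursions have total expectation at most $Ck\alpha\le C$. Hence $\E O_j^2\le C$, and the event
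\begin{equation}\label{E2}
O_j\le A+\iota t_j\quad\text{for all }j
\end{equation}
fails with probability at most $\sum_{j\ge0}C(A+\iota j)^{-2}$. Given $\iota$, choose $A$ so that both events hold together with probability at least $1-p$, and assume that they do.

Let $\dist_U$ be the distance on $U$ defined by $\sum_\beta\|\omega_\beta\|^2$. Along the geodesic from $z_j$ to $z_{j+1}$, the coordinate $Y$ stays within $2(A+\iota t_j)$ of $mt_ju_0$. Project this geodesic to $U$. Since $\beta(u_0)>0$ for all $\beta$, formula~\eqref{metric} gives
\[
\dist_U(\nu(z_j),\nu(z_{j+1}))\le(A+\iota t_j)\exp\big(C(A+\iota t_j)-cm_0t_j\big),
\]
with $c,C$ depending only on $\M$. For small $\iota$, these bounds sum to at most a constant $A_1$. Formula~\eqref{metric} also gives $r(z_j)\le\dist_U(1,\nu(z_j))+\|Y(z_j)\|$. So every iterate $y$ of block $j$ satisfies
\[
\rho(y)\le1+A_1+2A+(m+2\iota)t_j,\qquad b(y)\ge(m-2\iota)t_j-2A .
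\]
For small $\iota$ we have $m+2\iota\le\zeta(m-2\iota)$ for all $m\ge m_0$. The lemma follows with $A_0=1+A_1+2A(1+\zeta)$.
\end{proof}

\section{Proofs for Section~\ref{sec:conv}}

\subsection{Proof of Theorem~\ref{th:conv}}

We use the Moreau envelope as a potential, as in~\cite{DD19}. Shrinking its parameter over time plays the role of the moving reference point of~\cite{ZG23}.

\begin{proof}
For $0\le t\le T$, define
\[
\lambda_t=\eta\big(1+\kappa(T-t)\big),\qquad \Phi_t(x)=\min_z\big\{f(z)+q_z(x)/\lambda_t\big\}.
\]
Let $z$ attain the minimum at $x=x^{(t)}$, and put $D=\dist(x,z)$ and $g=D/\lambda_t$. Optimality gives $\grad f(z)=\Log_zx/\lambda_t$, so $g\le\tau$. By convexity,
\[
\langle\grad f(x),\grad q_z(x)\rangle\ge f(x)-f(z)\ge D^2/\lambda_t .
\]
Use the same $z$ in the definition of $\Phi_{t+1}(x^+)$, and note that $1/\lambda_{t+1}-1/\lambda_t=\kappa\eta/(\lambda_t\lambda_{t+1})$. Lemmas~\ref{lem:dist} and~\ref{lem:round}(b), with $\Lambda=C(1+D)$, give
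\begin{align*}
\E[\Phi_{t+1}(x^+)\mid x]-\Phi_t(x)
&\le\frac\eta{\lambda_{t+1}}\Big(\theta d+\theta hD-\Big(1-\frac\kappa2\Big)\frac{D^2}{\lambda_t}+C\sqrt\alpha(1+D)\Big)\\
&=\frac\eta{\lambda_{t+1}}(\theta d+C\sqrt\alpha)
+\frac{\eta\lambda_t}{\lambda_{t+1}}\Big(\theta hg-\Big(1-\frac\kappa2\Big)g^2+C\sqrt\alpha\,g\Big)\\
&\le\frac\eta{\lambda_{t+1}}(\theta d+C\sqrt\alpha)+\eta\Big(\frac{\theta^2h^2}{4-2\kappa}+C\sqrt\alpha\Big).
\end{align*}
In the last line we maximized the quadratic in $g$ and used $g\le\tau$, $\lambda_t/\lambda_{t+1}=1+\kappa\eta/\lambda_{t+1}$ and $\eta\le K\sqrt\alpha$.

Now sum over $t$. We have
\[
\sum_{t<T}\frac\eta{\lambda_{t+1}}\le\frac{1+\log T}\kappa,\qquad
\Phi_0(x^{(0)})\le f(x^*)+\frac{\dist^2(x^{(0)},x^*)}{2\kappa\eta T},\qquad
\Phi_T\ge f-\frac{\eta\tau^2}2 .
\]
The term $\eta\tau^2/2$ is absorbed into $C\sqrt\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:growth}}

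\begin{proof}
The loss satisfies Assumption~\ref{ass:1} with Lipschitz constant $\theta h/2$. Theorem~\ref{th:phase}(ii) gives $\E r(x^{(T)})\ge(\theta h/2-C\sqrt\alpha)\eta T$. Since $f-\min f\ge\theta h(r-1)/2$, the lower bound follows. For the limit, divide the bound of Theorem~\ref{th:conv} by $\eta T$ and let $T\to\infty$, then $\kappa\to0$, and then $\alpha\to0$.
\end{proof}

\end{document}
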